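# A short proof of the hardness of computing Vapnik–Chervonenkis dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC-dimension problem asks whether a concept class, given as a $\{0,1\}$-matrix, shatters a set of $K$ points. Shinohara proved that, for each constant $C$, satisfiability of CNF formulae having $m$ clauses and $C\log^2 m$ variables reduces to this problem in polynomial time. We give a simpler reduction. Each clause is labelled by a binary word of even weight, and a false literal flips one bit of the label, so it cannot produce the label of any clause. No auxiliary points are needed, and one argument gives both directions of correctness. The same construction shows that the $\Psi_*$-dimension problem is NP-complete. We also include proofs of Shinohara's remaining results, on the VC\*-dimension and the $\Psi_G$-dimension.

## 1. Introduction

The number of examples needed to learn a concept class in the PAC model is governed by its Vapnik–Chervonenkis dimension [2]. Linial et al. [6] observed that this dimension can be found in time $n^{O(\log n)}$ from a matrix of size $n$. Shinohara [12] placed the decision problem between two classes of Megiddo and Vishkin [9]: it belongs to $\mathrm{SAT}_{\log^2 n}$ and is hard for $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$. The hardness theorem is the main result of [12], and this paper simplifies its proof.

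Shinohara splits the variables into blocks and makes a point out of every assignment to a block. Auxiliary points are added to select the clause being tested. The proof then needs a lemma on separating pairs of points, a two-case analysis of the shape of a shattered set, a two-case proof that a satisfying assignment gives a shattered set, and a decoding argument for the converse. This is the simplest earlier proof that we know. The theorem also follows from the stronger LOGNP-completeness theorem of Papadimitriou and Yannakakis [11].

Other reductions start from different problems. Downey et al. [4] reduce from Clique, and Foucaud et al. [5] from 3-Coloring. Their constraints involve two blocks at a time. Here a clause may involve every block, and the usual conversion to short clauses would add too many variables. Manurangsi's short reduction [7] is randomized and starts from a gap version of Biclique.

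We keep three ideas from [12]: assignments to blocks serve as points, a disjunction is represented by several concepts, and counting forces one point from each block. As in [4], the patterns that test nothing are supplied by concepts constant on each block. We remove the auxiliary points by letting the pattern on the blocks select the clause. Manurangsi and Rubinstein [8, Section 3.1] tried this kind of selection in a reduction from Label Cover. They found that the concepts for one test could produce the patterns of other tests, and so they used auxiliary points instead.

Our new ingredient is a parity check that rules out this interference (Lemma 1). Together with a single count, it replaces the four steps listed above. It also replaces the separate construction used in [12] for the $\Psi_*$-dimension. The membership proofs follow Shinohara's method and are included for completeness. Theorems are numbered as in [12].

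## 2. Preliminaries

Logarithms are binary. The length $|\Phi|$ of a formula $\Phi$ counts its occurrences of variables. We write $\sigma(\alpha)$ for the value of $\alpha$ under an assignment $\sigma$, with $\sigma(0)=0$ and $\sigma(1)=1$, and we identify $\neg\neg v$ with $v$. A formula in conjunctive normal form (CNF) is assumed to have at least one clause and no empty clause, since satisfiability is otherwise trivial. A binary word is *even* or *odd* according to its number of 1's.

A nonempty class $\mathscr F$ of functions on a finite nonempty domain $U$ is given by its table of values, with a row for each point and a column for each function. The *size* of this matrix is its number of entries. A $\{0,1\}$-valued function is a *concept*. The *trace* of $f$ on points $x_1,\dots,x_k$ is the word $f(x_1)\cdots f(x_k)$.

**Definition 1.** A concept class $\mathscr F$ *shatters* a set of $k$ points if every word in $\{0,1\}^k$ is the trace of some $f\in\mathscr F$ on these points. The largest size of a shattered set is $\text{VC-dim}(\mathscr F)$.

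Subsets of shattered sets are shattered. Hence $\text{VC-dim}(\mathscr F)\ge k$ if and only if some set of exactly $k$ points is shattered.

**Definition 2** (Linial et al. [6]). An instance of the *discrete VC-dimension problem* is the matrix of a concept class $\mathscr F$ together with an integer $K\ge1$. The question is whether $\text{VC-dim}(\mathscr F)\ge K$.

**Definition 3** (Megiddo and Vishkin [9]). A language belongs to $\mathrm{SAT}_{\log^2 n}$ if it has a polynomial-time many-one reduction to satisfiability that maps inputs of length $n$ to formulae with $O(\log^2 n)$ variables. Requiring CNF formulae gives the class $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$.

## 3. Complexity of the discrete VC-dimension problem

This section contains the main argument. We first record the upper bound.

**Theorem 1.** *The class $\mathrm{SAT}_{\log^2 n}$ contains the discrete VC-dimension problem.*

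**Proof.** A constant matrix has VC-dimension 0. For any other binary matrix, the VC-dimension equals the VC\*-dimension of Section 4, and Theorem 3 applies. □

**Theorem 2.** *The discrete VC-dimension problem is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard under polynomial-time many-one reductions. In particular, for each constant $C$, satisfiability of CNF formulae with $m$ clauses and at most $C\log^2 m$ variables reduces to it.*

The proof uses the following encoding of a CNF formula $\Phi$. Take any $k$ with $2^{k-1}>|\Phi|$. There are $2^{k-1}$ even words in $\{0,1\}^k$, so we can give the clauses distinct even words as *labels*. Let $P$ consist of the following words of length $k$:

- **(a)** every word in $\{0,1\}^k$ that is not a label;
- **(b)** for each clause and each literal $\lambda$ in it, one word made from the label of that clause by overwriting a single bit, either a 1 by $\lambda$ or a 0 by $\neg\lambda$.

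The position overwritten in each word of type (b) may be chosen freely. An assignment $\sigma$ evaluates each $p\in P$, letter by letter, to a binary word $\sigma(p)$. Put $\sigma(P)=\{\sigma(p)\mid p\in P\}$.

**Lemma 1.** *An assignment $\sigma$ satisfies $\Phi$ if and only if $\sigma(P)=\{0,1\}^k$.*

**Proof.** The words of type (a) supply exactly the non-labels. A word of type (b) evaluates to the label of its clause if $\lambda$ is true. Otherwise it evaluates to that label with one bit flipped, which is odd and hence not a label. So the words missing from $\sigma(P)$ are exactly the labels of the clauses with no true literal. □

For example, label the clauses of $(a\vee\neg b)\wedge c$ by $110$ and $000$. The words of type (b) can be $(a,1,0)$, $(1,\neg b,0)$ and $(0,0,\neg c)$. Under $a=0$ and $b=c=1$ they become $010$, $100$ and $000$. Only $110$, the label of the false clause, is missing from $\sigma(P)$.

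**Proof of Theorem 2.** Let $\Phi$ be a CNF formula with $r$ variables, and let $k$ be the least positive integer with $2^{k-1}>|\Phi|$ and $k^2\ge r$. After adding unused variables, split the variables into blocks $V_1,\dots,V_k$ of size $k$. Form $P$, overwriting position $j$ whenever the variable of $\lambda$ lies in $V_j$. Then the $j$th letter $p_j$ of every $p\in P$ is a constant or a literal over $V_j$.

Let $X_j$ be the set of assignments to $V_j$. On the disjoint union $U=X_1\cup\dots\cup X_k$, define $\mathscr F=\{f_p\mid p\in P\}$ by

$$f_p(x)=x(p_j)\qquad\text{for }x\in X_j.$$

Consider a set $S\subseteq U$ of $k$ points. Suppose first that $S$ misses some $X_j$. The concepts of type (a) are constant on each $X_i$, so they have at most $2^{k-1}$ traces on $S$. Those of type (b) add at most $|\Phi|<2^{k-1}$ more. Thus $S$ is not shattered.

The remaining sets $S$ have one point in each $X_j$, so they correspond exactly to the assignments $\sigma$ to all the variables. The trace of $f_p$ on such a set is $\sigma(p)$. By Lemma 1, the set is shattered if and only if $\sigma$ satisfies $\Phi$. Therefore

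$$\text{VC-dim}(\mathscr F)\ge k\iff\Phi\text{ is satisfiable}.$$

The matrix has $k2^k$ rows and fewer than $2^{k+1}$ columns, and it can be written down in time $2^{O(k)}$. Also $k\le\max\{\log|\Phi|+2,\ \sqrt r+1\}$. When $|\Phi|$ is polynomial in $n$ and $r=O(\log^2 n)$, we have $k=O(\log n)$, and the time is polynomial in $n$. □

## 4. Complexity of the VC\*-dimension problem

We now allow functions with values in $\mathbb N=\{0,1,2,\dots\}$. Let $R$ be the set of values occurring in the matrix of $\mathscr F$.

**Definition 4** (Shinohara [12]). The *VC\*-dimension* of $\mathscr F$ is the largest $k$ for which there are $k$ distinct points on which every word of $R^k$ is a trace. The *VC\*-dimension problem* asks whether it is at least a given $K\ge1$.

**Theorem 3.** *The class $\mathrm{SAT}_{\log^2 n}$ contains the VC\*-dimension problem.*

**Proof.** Let the matrix have size $n$. If $|R|=1$, the answer is yes exactly when $K\le|U|$. If $|R|^K>|\mathscr F|$, the answer is no. In these cases we output a fixed satisfiable or unsatisfiable formula. Otherwise $2^K\le|R|^K\le n$.

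Put $l=\lceil\log n\rceil$ and fix a surjection $e:\{0,1\}^l\to U$. Let $z_1,\dots,z_K$ be disjoint tuples of $l$ variables each. Any condition on one $z_i$ can be written, from its truth table, as a formula of length $O(n\log n)$. We denote that formula by enclosing the condition in brackets, and output

$$\bigwedge_{w\in R^K}\ \bigvee_{f\in\mathscr F}\ \bigwedge_{i=1}^{K}\ \bigl[\,f(e(z_i))=w_i\,\bigr].$$

This says that every word of $R^K$ is a trace on $e(z_1),\dots,e(z_K)$. Since $|R|\ge2$, these points must then be distinct. The formula is therefore satisfiable exactly when the VC\*-dimension is at least $K$. It has $Kl=O(\log^2 n)$ variables and length $O(n^3\log^2 n)$, and it is computable in polynomial time. □

**Theorem 4.** *The VC\*-dimension problem is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard.*

**Proof.** In the proof of Theorem 2, a concept of type (b) takes both values. Hence $R=\{0,1\}$, and the VC\*-dimension of that class equals its VC-dimension. □

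## 5. Complexity of the Ψ-dimension problems

Another way to treat many-valued functions is to recode their values as bits. Following [12], we use the uniform version of the definition of Ben-David et al. [1].

**Definition 5.** Let $\Psi$ be a family of maps $\mathbb N\to\{0,1,*\}$. A set of $k$ points is *$\Psi$-shattered* by $\mathscr F$ if, for some $\psi\in\Psi$, the traces on it of the functions $\psi\circ f$, $f\in\mathscr F$, include all of $\{0,1\}^k$. The *$\Psi$-dimension* is the largest size of such a set. The *$\Psi$-dimension problem* asks whether it is at least a given $K\ge1$.

Let $\Psi_*$ consist of all maps $\mathbb N\to\{0,1,*\}$. For this family, $P$ itself can serve as the matrix.

**Theorem 5.** *Deciding whether the $\Psi_*$-dimension is at least $K$ is NP-complete.*

**Proof.** A certificate consists of $K$ points and the values of $\psi$ on $R$. It is checked by counting the distinct binary traces, so the problem is in NP.

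We reduce from CNF satisfiability, which is NP-complete [3]. Given $\Phi$, take the least $k$ with $2^{k-1}\ge|\Phi|+2$, so that $k\ge3$. Choose labels other than $0^k$ and $1^k$. In forming $P$, overwrite a 1 when $\lambda$ is positive and a 0 when $\lambda$ is negative. The letter written is then always an unnegated variable.

Name the variables $2,3,\dots$, and use the words of $P$ as the columns of an integer matrix. It has $k$ rows and $O(|\Phi|)$ columns. For $K=k$, the question is whether some $\psi\in\Psi_*$ satisfies

$$\psi(P)\supseteq\{0,1\}^k. \tag{1}$$

By Lemma 1, a satisfying assignment of $\Phi$ gives such a map.

Conversely, suppose that (1) holds. Every word of $P$ contains a letter 0 or 1, and $\psi(P)$ contains both $0^k$ and $1^k$. Hence $\psi$ permutes $\{0,1\}$. Exchanging the outputs 0 and 1 preserves (1), so we may assume that $\psi$ fixes 0 and 1. Replacing every output $*$ by 0 also preserves (1). Now $\psi$ is an assignment, and it satisfies $\Phi$ by Lemma 1. □

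The last family comes from Natarajan's graph dimension [10].

**Definition 6.** Let $\Psi_G=\{\psi_\tau\mid\tau\in\mathbb N\}$, where $\psi_\tau$ sends $\tau$ to 1 and every other value to 0.

**Theorem 6.** *The class $\mathrm{SAT}_{\log^2 n}$ contains the $\Psi_G$-dimension problem.*

**Proof.** Put $\mathscr F_\tau=\{\psi_\tau\circ f\mid f\in\mathscr F\}$. For $\tau\notin R$, this class contains only the zero function. The $\Psi_G$-dimension of $\mathscr F$ is therefore $\max_{\tau\in R}\text{VC-dim}(\mathscr F_\tau)$. If the matrix has size $n$, then $|R|\le n$. Apply Theorem 1 to $(\mathscr F_\tau,K)$ for each $\tau\in R$, using the same $O(\log^2 n)$ variables each time, and output the disjunction of the resulting formulae. □

For a concept class $\mathscr F$, we have $\mathscr F_1=\mathscr F$, while $\mathscr F_0$ consists of the complements of its concepts and shatters the same sets. Its $\Psi_G$-dimension thus equals its VC-dimension, and Theorem 2 gives the following.

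**Corollary 1.** *The $\Psi_G$-dimension problem is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard.*

## 6. Conclusion

All the hardness results of [12] follow from one parity argument, which turns a CNF formula into a set of words that covers $\{0,1\}^k$ exactly under the satisfying assignments. Evaluating the letters under assignments to blocks gives the hardness of the VC-dimension problem. Leaving them as symbols gives the NP-hardness of the $\Psi_*$-dimension problem.

The argument relies on each word having at most one nonconstant letter. It does not by itself give the LOGNP-hardness proved in [11], and it does not address Shinohara's question of whether the VC-dimension problem is $\mathrm{SAT}_{\log^2 n}$-hard or belongs to $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$.
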